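# Optimal Regret for Contextual Bandits with Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard regret bounds for contextual bandits multiply the number of actions $K$ by the log-size or dimension of the policy class. We show that with i.i.d. data the two can add instead. A *menu* offers a set of actions at each context, and a policy may pick any offered action. For a union of $N$ menus, each with at most $d$ free choices, we obtain regret $\tilde O(\sqrt{(K\ln N+d)T})$. We assume no structure in the rewards, and the running time is polylogarithmic in $N$ given an argmax oracle. It follows that the minimax regret against all policies that use $r$ actions on $S$ contexts is $\tilde\Theta(\sqrt{r(S+K)T})$. This closes a gap of a factor $r$ for context-lumpable bandits, and shows that lumpability is not needed against this class. We also prove that the additive bound is impossible for proper learners and against adaptive rewards.

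## 1 INTRODUCTION

Each round of the i.i.d. contextual bandit problem has three steps:

1. A context and a reward vector are drawn from an unknown distribution, and the context is shown.
2. The learner picks one of $K$ actions.
3. The learner sees the reward of that action only.

Against a policy class $\Pi$, the usual guarantee is regret $\tilde O(\sqrt{KT\ln|\Pi|})$. The learner has $\ln|\Pi|$ bits to acquire and pays a factor $K$ for each. For the worst class of a given size, this cannot be improved. We ask whether the product is the true price for a given class.

Consider a hospital that can stock $r$ out of $K$ drugs and sees $S$ types of patients. A policy selects the stock and assigns a stocked drug to each type. The usual bound is about $\sqrt{KST}$, which is no better than learning every drug on every type. Yet almost all the bits of a policy concern a choice among only $r$ drugs. The difficulty is that the value of a stock is unknown until its best assignment has been learned, and there are too many stocks to learn them all.

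We show that the factor $K$ need only be paid for the bits that identify the stock. This remains true when the offered set depends on the context in an arbitrary way, as when one of $N$ retrieval rules produces a shortlist for each user.

### 1.1 PREVIOUS WORK AND MOTIVATION

The product bound is due to Auer et al. (2002). Dudík et al. (2011) and Agarwal et al. (2014) attain it with an argmax oracle. Its extensions to infinite classes keep the product form (Beygelzimer et al., 2011; Daniely and Helbertal, 2013; Raman et al., 2024). The general upper and lower bounds of Foster et al. (2022) differ by a factor depending on $\ln|\Pi|$, so they do not decide our question.

Additive bounds are known under assumptions on the rewards. Pal et al. (2023) assume a cluster structure together with regularity conditions on the reward matrix. The closest work is that of Lee et al. (2023) on *context-lumpable* bandits, where the $S\times K$ matrix of mean rewards has at most $r$ distinct rows. They show that finding an $\epsilon$-optimal policy takes $\tilde\Theta(r(S+K)/\epsilon^2)$ samples. Their general regret bound, however, is $\tilde O(\sqrt{r^3(S+K)T})$, a factor $r$ above the corresponding rate. To our knowledge this gap has remained open. Azizi et al. (2022) study a sequence of bandit tasks with few optimal arms, using greedy submodular maximization.

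One of our tools is the algorithm of Dudík et al. (2011). They explore with a mixture of candidates that *covers every candidate at once*, and they transfer this property from a sample to the population by a union bound over sparse mixtures. Our method has two parts.

1. Where a menu offers a single action, we run their algorithm.
2. Where a menu leaves a choice, we apply an analogous covering requirement to the set of context–action pairs that *improve on the current policy*. Following the best-looking menu instead would lose a factor equal to the number of actions offered per context.

Several other ingredients have precedents. Agarwal et al. (2014) build covering mixtures greedily, and Erez et al. (2024) build them for a reward-weighted measure. Lee et al. (2023) screen actions on a small sample of contexts. Blum and Hu (2018) and Kong et al. (2020) show that estimating an optimum can be cheaper than learning it. Our lower bound for proper learners uses moment matching (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019). Our adaptive adversary switches off the arms that the learner favors, a known device (see Bacchiocchi et al., 2026).

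### 1.2 WHAT WE PROVE

Section 3 solves a noise-free search problem by covering. Section 4 builds a bandit algorithm on that search.

**Theorem 3.** *Let $\Pi$ be a union of $N$ menus of size at most $d$. For every distribution of contexts and rewards, with probability at least $1-\delta$, the regret of MenuLearn is $\tilde O(\sqrt{(K\ln N+d)T})$.*

The case $d=0$ is the usual bound for $N$ policies. Section 5 shows that the algorithm is oracle-efficient. Section 6 shows that both terms are necessary and derives the following.

**Corollary 9.** *With $S$ contexts, the minimax regret against all policies that use at most $r$ actions is $\tilde\Theta(\sqrt{r(S+K)T})$. The minimax regret of context-lumpable bandits is of the same order. Both rates are attained in polynomial time.*

Our algorithm plays policies outside $\Pi$ and relies on the i.i.d. assumption. Neither feature can be removed.

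**Theorem 10.** *There is a class with $S$ contexts and $K$ actions whose i.i.d. minimax regret is $\tilde\Theta(\sqrt{(K+S)T})$. On this class every proper learner has regret $\tilde\Omega(\sqrt{KST})$, and every learner has regret $\Omega(\sqrt{KST})$ against adaptive rewards.*

Our logarithmic factors have high degree, and we have not optimized them. We also do not determine the regret of every class. The upper and lower bounds of Corollary 8 can be far apart when a class needs very many menus.

## 2 SETTING AND DEFINITIONS

### 2.1 THE SETTING

Let $X$ be a countable set of contexts and $A$ a set of $K\ge2$ actions. The pairs $(x_t,\vec r_t)\in X\times[0,1]^A$ are i.i.d. Write $\nu$ for the law of the context and $\mu(x,a)$ for the mean reward of $a$ at $x$. Both are unknown. A pair $(x,a)$ is called a *cell*. The value of any map $\pi:X\to A$ is
$$\eta(\pi)=\sum_x\nu(x)\mu(x,\pi(x)).$$

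**Definition 1.** A *menu* $B$ assigns a nonempty set $B(x)\subseteq A$ to each context. Its *size* is $\sum_x(|B(x)|-1)$. The *union* of a family $\mathcal B$ of menus is the class
$$\Pi=\{\pi:\ \text{there is }B\in\mathcal B\text{ with }\pi(x)\in B(x)\text{ for all }x\}.$$

We assume that $|\mathcal B|\le N$, where $N\ge2$, and that each menu has size at most $d$. A context is *free* for $B$ if $|B(x)|\ge2$. Each menu has at most $d$ free contexts, and different menus may have different ones.

Let $\pi^*$ maximize $\eta$ over $\Pi$, and let $B^*\in\mathcal B$ be a menu that allows $\pi^*$.

### 2.2 REGRET

The regret after $T$ rounds is $\sum_{t\le T}(\eta(\pi^*)-r_t(a_t))$. The minimax regret is the smallest worst-case expectation of this quantity that a learner can achieve. A learner is *proper* if in each round it draws a policy from $\Pi$ before seeing the context, and then follows it.

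Set $H=K\ln N+d$. Our upper bound is trivial when $H>T$, so in proving it we assume $H\le T$. The notation $\tilde O$ hides powers of $\ln(T/\delta)$ and no dependence on $N$.

We use the following result.

**Theorem 1** (Dudík et al., 2011, Theorems 5 and 11 and Corollary 22). *Run RandomizedUCB for $t$ rounds on $n$ policies. With probability at least $1-\delta$:*

1. *Its regret is $O\big(\sqrt{tK\ln(tn/\delta)}+K\ln(nK/\delta)\big)$.*
2. *If $t\ge cK\ln(nK/\delta)$, for an absolute constant $c$, then the policy with the largest importance-weighted reward has value within $O\big(\sqrt{K\ln(tn/\delta)/t}\big)$ of the best.*

*The algorithm uses $\mathrm{poly}(t,K,\ln n,\ln(1/\delta))$ time and calls to an argmax oracle.*

## 3 COVERING SEARCH

We begin with a problem that has no noise. There is a finite nonempty set $C$ of contexts and a hidden set $G\subseteq C\times A$ of *good* cells. Querying a cell reveals whether it is good, and answers are remembered. A context is *open* until a good cell is found there, after which it is *closed*.

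Fix a real $m>0$ and an integer $s\ge1$, and let
$$\bar B=\{(x,a):\ x\in C,\ a\in B(x),\ |B(x)|\le s\}.$$
Suppose that some $\bar B$ contains good cells at $m$ or more distinct contexts. We want to close $m$ contexts, up to a logarithmic factor, using few batches of queries and few queries per context.

A sparse random sample can identify a menu with many good cells. Those cells might lie in only $m/s$ contexts, so following one menu at a time could take $s$ rounds of sampling. Algorithm 1 instead builds a mixture that leaves no menu with many sampled good cells uncovered.

---

**Algorithm 1** CoverSearch$(C,m,s,R,\delta_0)$

Require: an integer $R\ge\log_2(K|C|)+2$, and $\delta_0\le1/4$.

Define: $\displaystyle \epsilon=\frac1{20R},\qquad \rho=\min\Big\{1,\frac{3\ln(2N/\delta_0)}{\epsilon^2m}\Big\},\qquad \lambda=\ln\frac{|C|}{\delta_0}.$

For each stage $i=1,\dots,R$, let $\theta_i=10\epsilon i$. Using only the contexts that are open when the stage begins, do:

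1. Query each cell independently with probability $\rho$. Let $Q_i$ be the set of good cells found.
2. Start from $U_i=\emptyset$ and $k_i=0$. While some menu has $|(Q_i\cap\bar B)\setminus U_i|\ge\theta_i\rho m$, add $\bar B$ to $U_i$ and increase $k_i$ by one.
3. If $k_i\ge1$, query each cell of $U_i$ independently with probability $\min\{1,\lambda/k_i\}$.

---

Steps 1 and 3 are each one batch of queries, so there are at most $2R$ batches.

### ALGORITHM ANALYSIS

We show that each stage either closes many contexts or halves the number of menus in the next cover.

**Lemma 2.** *For every $G$, with probability at least $1-8R\delta_0$:*

1. *Each batch makes at most $J=6K\rho+8s\lambda$ queries per context.*
2. *If some $\bar B\cap G$ meets at least $m$ contexts, then at least $\epsilon m/4$ contexts are closed.*

*Proof.* The set $U_i$ has at most $k_is$ cells per context. So the expected number of queries at a context is at most $K\rho$ in Step 1 and at most $s\lambda$ in Step 3. By (A.3) in Appendix A, the first claim fails with probability at most $2\delta_0$ per stage.

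If $\rho=1$, the first batch queries every cell, and the second claim is immediate. Assume from now on that $\rho<1$, so that $m\ge3\epsilon^{-2}\ln(2N/\delta_0)$. Note that $\epsilon\le1/40$ and $\theta_i\le1/2$. Let $G_i$ be the set of good cells at contexts that are open when stage $i$ begins.

*Accuracy of the sample.* Given the past, $Q_i$ contains each element of $G_i$ independently with probability $\rho$. For $j\ge1$, there are at most $jN^j\le(2N)^j$ sets of the form
$$V=(\bar B_1\cup\dots\cup\bar B_u)\setminus(\bar B_{u+1}\cup\dots\cup\bar B_j),\qquad 1\le u\le j.$$
By (A.1), each of them violates
$$\Big|\,|Q_i\cap V|/\rho-|G_i\cap V|\,\Big|\le\epsilon\big(|G_i\cap V|+jm\big)\tag{3.1}$$
with probability at most $2e^{-\epsilon^2\rho jm/3}=2(\delta_0/2N)^j$. Hence (3.1) holds for all $j$ and $V$, except with probability $4\delta_0$.

*Effect of Step 3.* Suppose $k_i\ge1$. Let $n_x$ be the number of cells of $G_i\cap U_i$ at context $x$.

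If $n_x\ge k_i$, Step 3 misses all these cells with probability at most $e^{-\lambda}$. So all such contexts are closed, except with probability $\delta_0$.

If $n_x<k_i$, Step 3 finds a good cell at $x$ with probability at least $1-(1-1/k_i)^{n_x}\ge n_x/(2k_i)$, independently over $x$. Suppose that these small $n_x$ sum to more than $\epsilon mk_i$. Then the expected number of contexts where a good cell is found is at least $\epsilon m/2$. By (A.2), the actual number is at least $\epsilon m/4$, except with probability $e^{-\epsilon m/16}\le\delta_0$.

Thus, except with probability $2\delta_0$, either the stage closes at least $\epsilon m/4$ contexts or
$$|G_{i+1}\cap U_i|\le\epsilon mk_i.\tag{3.2}$$

*Halving.* Assume that all the events above hold in every stage. Let $B$ be the menu in the second claim, and suppose for contradiction that fewer than $\epsilon m/4$ contexts are ever closed.

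Then $|G_i\cap\bar B|\ge(1-\epsilon)m$ for every $i$. By (3.1),
$$|Q_i\cap\bar B|/\rho\ge(1-\epsilon)^2m-\epsilon m\ge\theta_im.$$
So $k_i\ge1$ in every stage, and (3.2) holds in every stage.

Fix $i<R$, and write $k=k_i$, $k'=k_{i+1}$, $U=U_i$ and $U'=U_{i+1}$. When Step 2 stops in stage $i$, *every* menu has fewer than $\theta_i\rho m$ cells of $Q_i$ outside $U$. This applies in particular to the $k'$ menus chosen in the next stage. Applying (3.1) to $U'\setminus U$ gives
$$(1-\epsilon)\,|G_i\cap(U'\setminus U)|\le\theta_imk'+\epsilon m(k+k').\tag{3.3}$$
In stage $i+1$, each chosen menu adds at least $\theta_{i+1}\rho m$ sampled cells. Applying (3.1) to $U'$ in that stage gives
$$\theta_{i+1}mk'\le(1+\epsilon)\,|G_{i+1}\cap U'|+\epsilon mk'.\tag{3.4}$$
Since $G_{i+1}\subseteq G_i$, we have $|G_{i+1}\cap U'|\le|G_{i+1}\cap U|+|G_i\cap(U'\setminus U)|$. Substitute (3.2) and (3.3) into (3.4), and use $\frac{1+\epsilon}{1-\epsilon}\le1+3\epsilon\le1.1$ and $\theta_i\le1/2$. This yields
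$$\theta_{i+1}k'\le\theta_ik'+3.6\,\epsilon k'+2.2\,\epsilon k.$$
Because $\theta_{i+1}-\theta_i=10\epsilon$, we conclude that $k'\le k/2$.

Each menu chosen in Step 2 adds a new cell, so $k_1\le K|C|$. Therefore $k_R\le K|C|\,2^{1-R}<1$, which contradicts $k_R\ge1$. ∎

## 4 THE MENULEARN ALGORITHM

MenuLearn maintains a current policy $\pi$, which need not belong to $\Pi$. It works in phases, and each phase halves an upper bound $\Delta$ on $\eta(\pi^*)-\eta(\pi)$.

A phase has a local step and a global step. The local step uses CoverSearch to find cells that beat $\pi$, and accepts them whether or not they belong to $B^*$. The global step uses Theorem 1 to handle the contexts where $B^*$ leaves no choice.

The queries of CoverSearch are answered by the following test.

**Definition 2.** Let $n_\gamma=\lceil32\gamma^{-2}\ln(2K|C|/\delta_0)\rceil$. The *$\gamma$-test* of a cell $(x,a)$ alternates between $a$ and $\pi(x)$ on successive arrivals of $x$. Let $Y_j$ be the total reward of $a$ minus the total reward of $\pi(x)$ after $j$ pairs. The test stops and fails as soon as $Y_j<-\gamma n_\gamma/4$. Otherwise it stops after $n_\gamma$ pairs, and it passes if $Y_{n_\gamma}\ge3\gamma n_\gamma/4$.

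Within a batch, each context works through its own tests as it arrives. The learner plays $\pi(x)$ whenever no test is pending at $x$. The batch ends when all its tests are finished.

---

**Algorithm 2** MenuLearn$(\mathcal B,N,d,T,\delta)$

Let $\pi$ be a constant policy. Take $\delta_0=\delta/\mathrm{polylog}(T)$ sufficiently small and $\kappa=\mathrm{polylog}(T/\delta)$ sufficiently large.

For each phase $\Delta=1,\frac12,\frac14,\dots$, do the following. If $d=0$, skip Steps 1 and 2.

1. *Group the contexts.* Let $p_0$ be the largest power of two not exceeding $\Delta/(16d)$. Play $\pi$ for $n_0=\lceil128p_0^{-1}\ln(50/(p_0\delta_0))\rceil$ rounds, and let $\hat\nu$ be the empirical law of these contexts. For $p\in\{p_0,2p_0,\dots,1\}$, let
$$C_p=\{x:\ p/2<\hat\nu(x)\le p\}.$$

2. *Local step.* Let $Z$ be the number of pairs $(\gamma,p)$ with $\gamma\in\{\Delta/16,\Delta/8,\dots,1\}$. Let $R=\lceil\log_2(2K/p_0)\rceil+2$ and $\epsilon=1/(20R)$. For each pair, set
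$$m=\frac{\Delta}{64Z\gamma p},\qquad s=\lfloor d/m\rfloor+1.$$
If $m\le d$ and $C_p\ne\emptyset$, repeat the following $2048Z/\epsilon$ times:
   - Run CoverSearch$(C_p,m,s,R,\delta_0)$, calling a cell good if it passes its $\gamma$-test.
   - At each closed context $x$, replace $\pi(x)$ by an action that passed.

3. *Global step.* For each menu $B$, let $\pi_B$ play the offered action where $|B(x)|=1$, and play $\pi(x)$ elsewhere. Run RandomizedUCB on $\{\pi\}\cup\{\pi_B:B\in\mathcal B\}$ with confidence parameter $\delta_0$. Use $\tilde O(K\ln N/\Delta^2)$ rounds, enough for accuracy $\Delta/4$ in Theorem 1. Replace $\pi$ by the policy with the largest importance-weighted reward.

4. Play $\pi$ until the phase has lasted $\lceil\kappa H/\Delta^2\rceil$ rounds.

---

Since $|C_p|\le2/p$, the value of $R$ meets the requirement of Algorithm 1.

**Theorem 3.** *For every distribution of contexts and rewards, with probability at least $1-\delta$, the regret of MenuLearn is $\tilde O(\sqrt{(K\ln N+d)T})$.*

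The rest of this section proves the theorem. For the analysis, we let the last phase run to completion.

By Step 4, every phase that starts within $T$ rounds satisfies
$$1/\Delta\le2\sqrt{T/H}.\tag{4.1}$$
So $Z$, $R$, the number of phases and the number of calls to CoverSearch are all $\mathrm{polylog}(T)$. The failure probabilities below therefore sum to $\delta_0\,\mathrm{polylog}(T)$, which is at most $\delta$ by the choice of $\delta_0$.

### 4.1 FREQUENCIES AND TESTS

We first show that, except with probability $\delta_0$, Step 1 ensures
$$p/4\le\nu(x)\le2p\ \text{ for }x\in C_p,\qquad \nu(x)\le p_0\ \text{ for }x\notin\textstyle\bigcup_pC_p.\tag{4.2}$$
At most $16/p_0$ contexts have mass at least $p_0/16$. By (A.2), each of them satisfies $\nu(x)/2\le\hat\nu(x)\le2\nu(x)$, except with probability $2e^{-n_0p_0/128}$. The remaining contexts can be placed in at most $17/p_0$ bins of mass at most $p_0/8$. Each bin has empirical mass at most $p_0/4$, except with probability $e^{-n_0p_0/24}$, and then it meets no $C_p$. A union bound gives (4.2).

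**Lemma 4.** *Assume (4.2), and consider one call to CoverSearch for the pair $(\gamma,p)$. Except with probability $O(R\delta_0)$:*

1. *The update does not decrease $\mu(x,\pi(x))$ at any context.*
2. *Suppose that at least $m$ contexts $x\in C_p$ satisfy*
$$|B^*(x)|\le s\quad\text{and}\quad\mu(x,\pi^*(x))-\mu(x,\pi(x))\ge\gamma.\tag{4.3}$$
*Then the update increases $\eta(\pi)$ by at least $\epsilon\Delta/(2048Z)$.*
3. *The call lasts $\tilde O(H/\Delta^2)$ rounds, and over these rounds*
$$\sum_t\big(\mu(x_t,\pi(x_t))-\mu(x_t,a_t)\big)_+=\tilde O(H/\Delta).$$

*Proof.* The policy $\pi$ is fixed during the call, and each cell is tested at most once. We may therefore draw in advance, independently for each cell of $C_p\times A$, the rewards that its test would see. This does not change the law of the interaction. Let $G$ be the set of cells that would pass. It is independent of the coins of CoverSearch, so Lemma 2 applies to it.

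For a cell $(x,a)$, let $g=\mu(x,a)-\mu(x,\pi(x))$. By (A.4) and a union bound, except with probability $\delta_0$, every cell satisfies
$$|Y_j-jg|\le\gamma n_\gamma/4\qquad\text{for all }j\le n_\gamma.$$
This has three consequences.

- A cell with $g\ge\gamma$ passes.
- A cell that passes has $g\ge\gamma/2$.
- If $g<0$ and the test begins its $j$th pair, then $Y_{j-1}\ge-\gamma n_\gamma/4$, so $(j-1)|g|\le\gamma n_\gamma/2$. The test therefore loses at most $\gamma n_\gamma/2+1=\tilde O(1/\gamma)$ in mean reward relative to $\pi$.

The second consequence proves the first claim.

Under the hypothesis of the second claim, $\bar B^*\cap G$ meets at least $m$ contexts. By Lemma 2, at least $\epsilon m/4$ contexts are closed. Each adds at least $(p/4)(\gamma/2)$ to the value. The total increase is at least $\epsilon mp\gamma/32=\epsilon\Delta/(2048Z)$.

For the third claim, $m\le d$ implies $s\le2d/m$. So the bound $J$ of Lemma 2 satisfies
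$$J=\tilde O(H/m)=\tilde O(H\gamma p/\Delta).$$
The call performs at most $2RJ|C_p|=\tilde O(H\gamma/\Delta)$ tests. Each loses $\tilde O(1/\gamma)$, for a total of $\tilde O(H/\Delta)$.

A batch needs at most $2Jn_\gamma$ arrivals of each context in $C_p$. By (4.2) and (A.2), these occur within $\lceil16Jn_\gamma/p\rceil$ rounds, except with probability $\delta_0$. This number is $\tilde O(H/(\gamma\Delta))$, and $\gamma\ge\Delta/16$. ∎

### 4.2 REGRET ANALYSIS

Assume that (4.2) and the conclusions of Lemma 4 and Theorem 1 hold each time they are invoked.

**Lemma 5.** *If $\eta(\pi^*)-\eta(\pi)\le\Delta$ when phase $\Delta$ begins, then this bound holds throughout Steps 1 and 2. After Step 3, $\eta(\pi^*)-\eta(\pi)\le\Delta/2$.*

*Proof.* The first statement follows from Lemma 4. For the second, it suffices to show that the class used in Step 3 contains a policy of value at least $\eta(\pi^*)-\Delta/4$. If $d=0$, it contains $\pi^*$. So assume $d\ge1$.

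Suppose first that, at the end of Step 2, some pair $(\gamma,p)$ with $m\le d$ still has at least $m$ contexts in $C_p$ satisfying (4.3). Since $\pi$ only improves pointwise during Step 2, the same was true before each call for this pair. By Lemma 4, these $2048Z/\epsilon$ calls raised the value by at least $\Delta$. So $\eta(\pi)\ge\eta(\pi^*)$, and $\pi$ itself is the required policy.

Otherwise, consider $\pi_{B^*}$. It agrees with $\pi^*$ outside the free contexts of $B^*$. Writing $g(x)=\mu(x,\pi^*(x))-\mu(x,\pi(x))$, we have
$$\eta(\pi^*)-\eta(\pi_{B^*})=\sum_{x\text{ free for }B^*}\nu(x)g(x).$$
Contexts with $g(x)<\Delta/16$ contribute at most $\Delta/16$. Contexts in no $C_p$ contribute at most $dp_0\le\Delta/16$.

Assign each remaining free context to the pair $(\gamma,p)$ with $x\in C_p$ and $\gamma\le g(x)<2\gamma$. We claim that each pair receives fewer than $2m$ contexts. This is clear if $m>d$. If $m\le d$, then fewer than $m$ of its contexts have $|B^*(x)|\le s$, by the case we are in. At most $d/s<m$ of them have $|B^*(x)|>s$, because $B^*$ has size at most $d$.

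Each pair therefore contributes at most $2m\cdot2p\cdot2\gamma=\Delta/(8Z)$. The total is at most $\Delta/16+\Delta/16+\Delta/8=\Delta/4$. ∎

*Proof of Theorem 3.* By induction and Lemma 5, the current policy is within $\Delta$ of $\eta(\pi^*)$ throughout phase $\Delta$. By Lemma 4, Steps 1–3 take $\tilde O(H/\Delta^2)$ rounds. For $\kappa$ large enough, the phase therefore lasts exactly $\lceil\kappa H/\Delta^2\rceil$ rounds.

Let $\pi_t$ be the current policy when round $t$ begins. Split the regret as
$$\sum_t\big(\eta(\pi^*)-\eta(\pi_t)\big)+\sum_t\big(\eta(\pi_t)-r_t(a_t)\big).$$
Phase $\Delta$ contributes $\tilde O(H/\Delta)$ to the first sum.

In the second sum, the rounds of Step 3 contribute $\tilde O(K\ln N/\Delta)$ per phase. This follows from Theorem 1, because $\pi_t$ belongs to the class used there. If the horizon cuts a run short, we apply Theorem 1 to the shorter length, which is determined when the run starts.

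In every other round, $\eta(\pi_t)-r_t(a_t)$ differs from $\mu(x_t,\pi_t(x_t))-\mu(x_t,a_t)$ by a bounded martingale difference. These differences sum to $O(\sqrt{T\ln(1/\delta_0)})$ by Azuma's inequality. The remaining terms sum to at most $\tilde O(H/\Delta)$ per phase by Lemma 4.

Summing the geometric series over phases and using (4.1) gives $\tilde O(\sqrt{HT})$. ∎

## 5 USING AN ARGMAX ORACLE

We assume that $B(x)$ can be computed efficiently from a description of $B$ of length $\mathrm{polylog}(N)$.

**Definition 3.** An *argmax oracle* for $\mathcal B$ receives contexts $x_1,\dots,x_n$ and efficiently computable scores $c_1,\dots,c_n$ on subsets of $A$. It returns a menu that maximizes $\sum_ic_i(B(x_i))$.

For menus of size zero, this is the usual cost-sensitive classification oracle.

**Theorem 6.** *MenuLearn uses $\mathrm{poly}(T,K,\ln N,\ln(1/\delta))$ time and oracle calls.*

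*Proof.* The family $\mathcal B$ is accessed in two places.

In Step 2 of CoverSearch, give a set $E\subseteq A$ at context $x$ the score
$$\mathbf 1\{|E|\le s\}\cdot\big|\{a\in E:\ (x,a)\in Q_i\setminus U_i\}\big|.$$
One oracle call then finds a menu to add or shows that there is none. Each added menu covers a new element of $Q_i$, so a stage makes at most $T+1$ calls.

In the global step, RandomizedUCB needs to maximize a total reward $\sum_ir_i(\pi_B(x_i))$. Give $E$ the score $r_i(a)$ if $E=\{a\}$, and the score $r_i(\pi(x_i))$ otherwise. Then compare the oracle's answer with $\pi$. The cost of the run is bounded by Theorem 1.

Finally, the current policy can be stored and evaluated efficiently. It consists of at most one menu per phase and at most $T$ individually replaced actions. ∎

## 6 LOWER BOUNDS AND SEPARATIONS

### 6.1 MINIMAX RATES

Say that $\Pi$ *realizes* the nonempty sets $(B(x))_{x\in X'}$, for a finite $X'\subseteq X$, if every selection from these sets agrees on $X'$ with some policy in $\Pi$. Let $\dim\Pi$ be the largest value of $\sum_{x\in X'}(|B(x)|-1)$ over realized families. Sums of this kind also appear in the work of Hanneke et al. (2026) on realizable bandit classification.

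The next bound applies the argument of Auer et al. (2002) at each context.

**Theorem 7.** *If $\Pi$ realizes sets with $\sum_x(|B(x)|-1)=d$, where $1\le d\le T$, then its minimax regret is at least $\sqrt{dT}/32$.*

*Proof.* Let $k_x=|B(x)|$, and discard contexts with $k_x=1$. Set $\nu(x)=(k_x-1)/d$ and $\alpha=\frac18\sqrt{d/T}$. At each context, independently choose a uniformly random best action in $B(x)$. Rewards are Bernoulli, with mean $\frac12+\alpha$ for the best action, $\frac12$ for the rest of $B(x)$, and $0$ outside $B(x)$.

Condition on the sequence of contexts, and let $T_x$ count the arrivals of $x$. Compare with the instance in which all of $B(x)$ has mean $\frac12$. Each pull of the best action contributes at most $4\alpha^2$ to the relative entropy. By Pinsker's and Jensen's inequalities, the expected number of pulls of the best action at $x$ is at most $T_x/k_x+\alpha T_x\sqrt{2T_x/k_x}$. So the regret at $x$ is at least
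$$\alpha T_x\Big(\tfrac12-\alpha\sqrt{2T_x/k_x}\Big).$$
Let $\tau_x=T\nu(x)$. By Cauchy–Schwarz, $\mathbb E\,T_x^{3/2}\le\tau_x\sqrt{1+\tau_x}$. Also $(1+\tau_x)/k_x\le2T/d$. Summing over $x$, the expected regret is at least $\alpha T\big(\frac12-2\alpha\sqrt{T/d}\big)=\sqrt{dT}/32$. ∎

Thus the term $d$ in Theorem 3 is necessary for every family that contains a menu of size $d$. The term $K\ln N$ is necessary in the worst case, up to a factor $\ln K$. To see this, regard all policies on $\lfloor\log_KN\rfloor$ contexts as menus of size zero, for $N\ge K$.

**Corollary 8.** *Let $\Pi$ be a finite class with at least two policies. Let $K$ be the largest number of actions that it uses at one context, and let $N$ be the least number of menus whose union is $\Pi$. For $T\ge\dim\Pi$, its minimax regret lies between*
$$\tfrac1{32}\sqrt{T\dim\Pi}\qquad\text{and}\qquad\tilde O\Big(\sqrt{T\,(\dim\Pi+K\ln 2N)}\Big).$$
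*In particular, it is $\tilde\Theta(\sqrt{T\dim\Pi})$ whenever $\ln N\le\mathrm{polylog}(T)$.*

*Proof.* Rename the actions at each context so that only $K$ are used. Each of the $N$ menus has size at most $\dim\Pi$. Apply Theorem 3 with $\delta=1/T$, and Theorem 7. The last statement holds because $K-1\le\dim\Pi$. ∎

**Corollary 9.** *Let $|X|=S$, $2\le r\le\min\{S,K\}$ and $T\ge r(S+K)$. The minimax regret against all policies that use at most $r$ actions is $\tilde\Theta(\sqrt{r(S+K)T})$. The same rate holds for the regret against all policies when $\mu$ has at most $r$ distinct rows. The upper bounds are attained in polynomial time.*

*Proof.* Take the constant menus with $r$ actions, so that $N=K^r$ and $d=(r-1)S$ are valid bounds. Theorem 3 gives the upper bound. If $\mu$ has at most $r$ distinct rows, this class contains a policy that is optimal among all policies.

For the running time, note that the global step involves only the policy $\pi$. The oracle call in CoverSearch is trivial when $r>s$. Otherwise it returns the $r$ actions with the most uncovered sampled cells.

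For the lower bound, apply Theorem 7 twice. First use $r$ fixed actions on all $S$ contexts. Then use all $K$ actions on $r$ contexts, copying one of their rows to the contexts of mass zero. Both constructions have at most $r$ distinct rows. They give $d=(r-1)S$ and $d=r(K-1)$, respectively. ∎

Finding the best $r$ actions is NP-hard even when $\mu$ is known, since it includes maximum coverage. There is no conflict, because MenuLearn may use more than $r$ actions.

### 6.2 PROPER LEARNERS AND ADAPTIVE REWARDS

Let $X=\{1,\dots,S\}$ and $A=\{0,1,\dots,M\}$, and let $\Pi$ be the union of the constant menus $\{0,j\}$ for $1\le j\le M$. A policy chooses one treatment $j$ and the contexts that receive it.

On this class, uniform exploration is a mixture of constant policies. So EXP4, RandomizedUCB and the algorithm of Agarwal et al. (2014) are all proper.

**Theorem 10.** *Let $M\ge20$, $S\ge2$ and $T\ge MS$. The i.i.d. minimax regret of this class is $\tilde\Theta(\sqrt{(M+S)T})$. However:*

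1. *Every proper learner has expected regret $\Omega(\sqrt{MST}/\ln^{5/2}S)$ on some i.i.d. instance.*
2. *Suppose that the contexts are i.i.d. but the rewards may depend on the history. Then for every learner there are an adversary and a fixed policy in $\Pi$ against which the expected regret is $\Omega(\sqrt{MST})$.*

*Proof.* The minimax rate follows from Theorems 3 and 7. In both parts below, contexts are uniform, rewards are Bernoulli, and action $0$ has mean $\frac12$.

*Part 1.* Set
$$L=\lceil\log_2(20S)\rceil,\qquad n=\Big\lceil\frac{60T}{MS}\Big\rceil+L,\qquad\alpha=\frac1{2\sqrt n},\qquad\zeta=\frac1{4L^2}.$$
For $j\ge1$, cell $(x,j)$ has mean $(1+\alpha\theta_{x,j})/2$, where the $\theta_{x,j}$ are independent. Let $P_0$ and $P_1$ be the laws in Lemma 11 of Appendix B. In the *null* experiment, every $\theta_{x,j}$ is drawn from $P_0$. In experiment $j$, the parameters of treatment $j$ are drawn from $P_1$ instead.

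In each round, the learner selects a menu before it sees the context. Let $E_j$ be the event that menu $j$ is selected in at most $10T/M$ rounds, and that no context occurs more than $n$ times in those rounds.

At most $M/10$ menus can violate the first condition. The contexts in the rounds that select menu $j$ are i.i.d. uniform, because the learner is proper. By (A.3), the null probability of $E_j$, averaged over $j$, is at least $1-\frac1{10}-S2^{-n}\ge0.85$.

Draw the reward sequence of each cell in advance. The event $E_j$ depends on treatment $j$ only through the first $n$ rewards of each of its $S$ cells. By Lemma 11, passing from the null experiment to experiment $j$ changes the probability of $E_j$ by at most $S2^{-L}\le0.05$. So if $j$ is uniformly random and we run experiment $j$, then $E_j$ has probability at least $0.8$.

Let $\phi$ be the fraction of contexts with $\theta_{x,j}=\zeta$, so that $\mathbb E\phi\ge2/3$. The best policy has value $\frac12+\alpha\zeta\phi/2$, while policies from the other menus have value at most $\frac12$. On $E_j$, other menus are selected at least $T/2$ times. The expected regret is therefore at least
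$$\frac{\alpha\zeta T}{4}\,\mathbb E[\phi\,\mathbf 1_{E_j}]\ \ge\ \frac{\alpha\zeta T}{4}\Big(\frac23-\frac15\Big).$$
Since $n\le62LT/(MS)$, this is $\Omega(\sqrt{MST}/L^{5/2})$.

*Part 2.* Let $\alpha=\frac1{64}\sqrt{MS/T}$, and let the $\theta_{x,j}$ be independent fair signs. Let $W_t(j)$ be the probability that the learner plays $j$, given the observed history $h_{t-1}$ and the context $x_t$. Treatment $j$ has mean $(1+\alpha\theta_{x_t,j})/2$ if $W_t(j)\le4/M$, and mean $\frac12$ otherwise.

Let $\pi_j$ apply treatment $j$ exactly where $\theta_{x,j}=1$. Fewer than $M/4$ treatments have $W_t(j)>4/M$. Averaged over $j$, the expected reward of $\pi_j$ in each round is thus at least $\frac12+\frac\alpha2\big(\frac12-\frac14\big)=\frac12+\frac\alpha8$.

The learner's expected reward in round $t$ is at most
$$\frac12+\frac{2\alpha}{MS}\sum_{x,j}\mathbb E\,\big|\mathbb E[\theta_{x,j}\mid h_{t-1}]\big|.$$
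Each summand is the total variation distance between the laws of $h_{t-1}$ under the two values of $\theta_{x,j}$. A pull of that cell contributes at most $3\alpha^2$ to the relative entropy in either direction. Let $N_{x,j}$ be the number of pulls of the cell. Applying Pinsker's inequality in both directions and averaging, the summand is at most $\alpha\sqrt{1.5\,\mathbb EN_{x,j}}$.

Since $\sum_{x,j}N_{x,j}\le T$, the learner's expected reward per round is at most
$$\frac12+2\alpha^2\sqrt{\frac{1.5\,T}{MS}}\le\frac12+\frac\alpha{16}.$$
So some choice of $\theta$ and $j$ gives expected regret at least $\alpha T/16$. ∎

## A Concentration Inequalities

Let $Y$ be a sum of independent Bernoulli variables, let $u\ge\mathbb EY$, and let $0<\epsilon\le1$. We use the following standard Chernoff bounds:
$$\Pr[\,|Y-\mathbb EY|>\epsilon u\,]\le2e^{-\epsilon^2u/3},\tag{A.1}$$
$$\Pr[\,Y<\mathbb EY/2\,]\le e^{-\mathbb EY/8},\qquad\Pr[\,Y>2u\,]\le e^{-u/3},\tag{A.2}$$
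$$\Pr[\,Y\ge y\,]\le2^{-y}\quad\text{for }y\ge6\,\mathbb EY.\tag{A.3}$$
Let $Y_j$ be the partial sums of i.i.d. variables in $[-1,1]$ with mean $g$. Hoeffding's maximal inequality states that
$$\Pr\Big[\max_{j\le n}|Y_j-jg|>y\Big]\le2e^{-y^2/(2n)}.\tag{A.4}$$

## B Moment Matching

**Lemma 11.** *Let $L\ge1$ be an integer and $\zeta=1/(4L^2)$. There are laws $P_0$ on $[-1,0]$ and $P_1$ on $[-1,0]\cup\{\zeta\}$, with $P_1(\{\zeta\})\ge2/3$, that have the following property. Draw $\theta$ from $P_0$ or $P_1$, and then draw $n$ Bernoulli variables of mean $(1+\alpha\theta)/2$, where $n\alpha^2\le1/4$. The two resulting laws on $\{0,1\}^n$ are within total variation distance $2^{-L}$.*

*Proof.* Let $T_L$ be the Chebyshev polynomial of degree $L$. Let $z_0,\dots,z_L$ be the points of $[-1,0]$ where $T_L(2z+1)=\pm1$. Lagrange interpolation gives weights $w_i$ such that $q(\zeta)=\sum_iw_iq(z_i)$ for every polynomial $q$ of degree at most $L$. In particular, $\sum_iw_i=1$.

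Since $\zeta$ lies to the right of all the nodes, the signs of the $w_i$ alternate and agree with those of $T_L(2z_i+1)$. Hence
$$\sum_i|w_i|=T_L(1+2\zeta)\le\cosh(2L\sqrt\zeta)=\cosh1<2.$$
The positive weights therefore have sum $w_+<3/2$. Define
$$P_0=\frac1{w_+}\sum_{w_i>0}w_i\delta_{z_i},\qquad P_1=\frac1{w_+}\Big(\delta_\zeta+\sum_{w_i<0}|w_i|\delta_{z_i}\Big).$$
These are probability measures with the same first $L$ moments, and $P_1(\{\zeta\})\ge2/3$.

Encode the $n$ observations as signs $\sigma_1,\dots,\sigma_n$. Their density with respect to the uniform law is
$$\mathbb E_\theta\prod_{i\le n}(1+\alpha\theta\sigma_i)=\sum_{I\subseteq\{1,\dots,n\}}\alpha^{|I|}\,\mathbb E[\theta^{|I|}]\prod_{i\in I}\sigma_i.$$
The terms with $|I|\le L$ agree under $P_0$ and $P_1$. By Parseval's identity, the squared $L_2$ distance between the two densities is at most
$$4\sum_{k>L}\binom nk\alpha^{2k}\le4\sum_{k>L}4^{-k}=\tfrac43\,4^{-L}.$$
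The total variation distance is at most half the $L_2$ distance, so it is at most $2^{-L}$. ∎
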